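# One Project Suffices: A Short Proof that Utilitarian and Nash Budgeting Rules Are Not Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rey and Endriss proved that the participatory budgeting rules maximising utilitarian or Nash social welfare, for cost-based or cardinality-based satisfaction, are not maximum likelihood estimators when every feasible allocation is a possible ground truth and all tied winners are returned. We give a proof with one project, one voter and two inequalities. Separately, we show that these rules, restricted to a given family of possible ground truths, are maximum likelihood estimators exactly when no member of the family contains another.

## KEYWORDS

Participatory Budgeting; Maximum Likelihood Estimation; Social Welfare

## 1 INTRODUCTION

In *participatory budgeting* (PB), a community votes on which projects to pay for out of limited funds. One way to judge a voting rule for this task is to suppose that some selection of projects is correct and that ballots are random observations of it. This is the *epistemic approach*. Following Conitzer and Sandholm [1], one then asks whether some model of the observations makes the rule a *maximum likelihood estimator* (MLE). Pivato [5] studies this question for abstract voting rules, and Goel et al. [2] answer it positively for knapsack voting with divisible projects. Han et al. [3] pursue a different epistemic question, namely how well PB rules perform under a given model.

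For indivisible projects, the main theorem of Rey and Endriss [7, Theorem 2] says that, with cost-based satisfaction, no model turns the utilitarian rule or the Nash rule into an MLE. The simplest earlier proof we know is in their full paper [6]. For the Nash rule (Theorem 8 of the arXiv version), it takes two projects and examines four one-voter profiles. This yields an inconsistent system of four equations and two strict inequalities in eight probabilities.

We keep their idea of comparing two nested ground truths on one-voter profiles. Our observation is that the second project is unnecessary. Once it is gone, each ground truth is described by a single probability, the rules coincide on the profiles needed, and the system shrinks to $x>y$ and $1-x\ge 1-y$. This is the whole proof of Theorem 1.

So small an example might look like an accident of the definitions. Two further results, neither of which is needed for Theorem 1, show that it isolates the only obstruction. On any instance, the rules fail to be MLEs if one possible ground truth is properly contained in another (Proposition 2), and they are MLEs otherwise (Proposition 3).

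## 2 PARTICIPATORY BUDGETING

We use the model of [6, 7]. An *instance* $I=\langle\mathcal P,c,b\rangle$ has a finite set $\mathcal P$ of projects, a positive integer cost $c(p)$ for each project, and a budget limit $b$. It is a *unit-cost* instance if all projects share one cost and that cost divides $b$. Write $c(S)=\sum_{p\in S}c(p)$. An *allocation* $\pi\subseteq\mathcal P$ is *feasible* if $c(\pi)\le b$, and *exhaustive* if it is maximal under inclusion among feasible allocations. A *ballot* is any set $A\subseteq\mathcal P$, and a *profile* is a list $\boldsymbol A=(A_1,\dots,A_n)$ of $n\ge1$ ballots. As in [6, 7], ballots and allocations may be empty.

The *satisfaction* of a voter with ballot $A$ is $v(A\cap\pi)$, where either $v(S)=c(S)$ (*cost-based*) or $v(S)=|S|$ (*cardinality-based*). All results below hold for both choices. The *utilitarian rule* and the *Nash rule* return all feasible allocations that maximise, respectively,
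$$\sum_{i=1}^n v(A_i\cap\pi)\qquad\text{and}\qquad\prod_{i=1}^n v(A_i\cap\pi).$$
We say that the returned allocations *win*. With one voter, both rules just maximise her satisfaction.

## 3 THE EPISTEMIC APPROACH

For each instance, a *noise model* assigns to every feasible allocation $\pi$, viewed as the *ground truth*, a probability distribution $\mathbb P_\pi$ on ballots. Zero probabilities are allowed. Ballots are drawn independently, so the *likelihood* of $\pi$ on a profile is
$$L_\pi(\boldsymbol A)=\prod_{i=1}^n\mathbb P_\pi(A_i).$$
A rule is an *MLE* if there is a noise model under which, for every instance and every profile, the winners are exactly the feasible allocations of greatest likelihood.

For Propositions 2 and 3 we also consider restricted ground truths. Fix an instance and a nonempty family $\mathcal G$ of feasible allocations. We call the utilitarian or Nash rule an *MLE on $\mathcal G$* if the condition above holds for that instance when both welfare and likelihood are maximised over $\mathcal G$ only.

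## 4 IMPOSSIBILITY RESULTS

We begin with the theorem of Rey and Endriss.

**Theorem 1.** *For cost-based or cardinality-based satisfaction, the utilitarian rule and the Nash rule both fail to be MLEs, even on unit-cost instances.*

*Proof.* Take one project $p$ with $c(p)=b=1$, and one voter. Her satisfaction is $1$ if $p$ is both approved and funded, and $0$ otherwise. Suppose either rule is an MLE, and let $x$ and $y$ be the probabilities that she approves $p$ under the ground truths $\{p\}$ and $\emptyset$, respectively.

If she approves $p$, then $\{p\}$ is the only winner, so $x>y$. If she does not, then $\{p\}$ is still a winner, so $1-x\ge 1-y$. These inequalities contradict each other. ∎

No counterexample uses fewer projects or fewer profiles. Without projects there is only one allocation. With at least one project, the outcome on any single profile can be rationalised: give each winner the uniform distribution, and each loser a distribution under which the profile's first ballot has probability zero.

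The same reasoning applies whenever $\mathcal P$ is nonempty and feasible, as in the two-project instance of [6]. The allocation $\mathcal P$ wins on every one-voter profile, while $\emptyset$ loses on the ballot $\mathcal P$. Thus $\mathbb P_{\mathcal P}(A)\ge\mathbb P_\emptyset(A)$ for all $A$, strictly for $A=\mathcal P$, and summing over $A$ gives $1>1$.[^1]

[^1]: We define Nash welfare as a product, as in [7] and as used in the proof of Theorem 8 in the arXiv version of [6]. That version displays it as a sum of logarithms, set to $0$ if some voter has satisfaction $0$. Read literally, this would tie a product of $0$ with a product of $1$. The summation argument, applied to two projects, covers that reading as well.

With more voters, any two nested ground truths give a contradiction. The extra ingredient is the classical consistency of maximum likelihood, which we derive using the standard Bhattacharyya bound [4].

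**Proposition 2.** *For any instance, if $\mathcal G$ contains allocations $\pi\subsetneq\pi'$, then neither the utilitarian rule nor the Nash rule is an MLE on $\mathcal G$.*

*Proof.* Suppose one of them is, and let $T=\{\sigma\in\mathcal G:\mathbb P_\sigma=\mathbb P_\pi\}$. Draw $n$ independent ballots from $\mathbb P_\pi$. For each $\sigma\in\mathcal G\setminus T$,
$$\Pr[L_\sigma\ge L_\pi]\;\le\;\sum_{\boldsymbol A}\sqrt{L_\pi(\boldsymbol A)L_\sigma(\boldsymbol A)}\;=\;\Big(\sum_{A}\sqrt{\mathbb P_\pi(A)\mathbb P_\sigma(A)}\Big)^{n},$$
where $\boldsymbol A$ ranges over profiles of $n$ ballots. The two distributions differ, so the last sum is less than $1$ by the inequality of arithmetic and geometric means. For large $n$, the union bound therefore gives a profile with $L_\sigma<L_\pi$ for all $\sigma\in\mathcal G\setminus T$. Its set of winners is exactly $T$.

Every voter is at least as satisfied with $\pi'$ as with $\pi$, so $\pi'$ wins whenever $\pi$ does. Hence $\pi'\in T$, and $\pi$ and $\pi'$ have equal likelihood on every profile. But for a single voter with ballot $\pi'$, the allocation $\pi'$ wins and $\pi$ loses, a contradiction. ∎

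Taking $\mathcal G$ to be all feasible allocations and $\pi=\emptyset$, we see that *every* instance with an affordable project witnesses Theorem 1. The proof of Proposition 2 is also unchanged if empty ballots are forbidden.

## 5 POSSIBILITY RESULTS

The converse of Proposition 2 holds too. As in the treatment of scoring rules by Conitzer and Sandholm [1], we turn scores into probabilities by exponentiation. The additional step is to weight the ballots so that all the distributions are normalised at once.

**Proposition 3.** *For any instance, if no member of $\mathcal G$ properly contains another, then the utilitarian rule and the Nash rule are each an MLE on $\mathcal G$.*

*Proof.* The case $|\mathcal G|=1$ is trivial, so assume $|\mathcal G|\ge2$. Then $\emptyset\notin\mathcal G$. For the utilitarian and the Nash rule, respectively, put
$$w(A,\pi)=2^{\,v(A\cap\pi)-v(A)}\qquad\text{and}\qquad w(A,\pi)=\frac{v(A\cap\pi)}{v(A)},$$
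reading $0/0$ as $0$. In both cases $0\le w\le1$, and the winners are the maximisers of $\prod_i w(A_i,\pi)$ over $\mathcal G$. (For the Nash rule, an empty ballot makes both this product and the welfare identically zero.) It therefore suffices to find an integer $t\ge1$ and weights $g(A)>0$ such that
$$\mathbb P_\pi(A)=g(A)\,w(A,\pi)^t$$
sums to $1$ over $A$ for every $\pi\in\mathcal G$.

Set $g(A)=1/t$ for $A\notin\mathcal G$. The remaining weights must solve the square linear system
$$\sum_{A\in\mathcal G}w(A,\pi)^t\,g(A)=1-\frac1t\sum_{A\notin\mathcal G}w(A,\pi)^t\qquad(\pi\in\mathcal G).$$
We have $w(\pi,\pi)=1$. For distinct $A,\pi\in\mathcal G$ we have $A\not\subseteq\pi$, so $w(A,\pi)<1$. Hence, as $t\to\infty$, the coefficient matrix tends to the identity and the right-hand side tends to the all-ones vector. For large $t$ the matrix is invertible, and by continuity of inversion the solution tends to the all-ones vector. In particular, it is eventually positive. ∎

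No exhaustive allocation contains another, so we obtain:

**Corollary 4.** *For any instance, the utilitarian rule and the Nash rule are each an MLE when ground truths and outcomes are both restricted to exhaustive allocations.*

Rey and Endriss proved this for unit-cost instances [7, Proposition 3]. The restriction on outcomes only discards non-exhaustive tied winners, since adding a project never lowers welfare.

## 6 OPEN PROBLEMS

The noise models in Proposition 3 are tailored to the instance and, for large $t$, make voters almost infallible. For which costs can Corollary 4 be achieved with voters who are only slightly better than random? Tie-breaking also deserves study. On our one-project instance, the utilitarian rule with ties resolved in favour of $\emptyset$ is an MLE, with $x=1/2$ and $y=0$. Which refinements of the two rules are MLEs on all instances?
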